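\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{braket}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\bbZ}{\mathbb{Z}}
\DeclareMathOperator{\ab}{ab}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{Limits of entanglement in symmetric multi-party computation over fixed alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fixed number of players hold vectors of length $m$ over fixed alphabets. They wish to compute a function that, together with its promise, is invariant under permutations of the $m$ coordinates. We show that if such a Boolean function has a bounded-error protocol with $q$ bits and arbitrary finite-dimensional entanglement, then it has a classical bounded-error protocol with $O(q^2\log m)$ bits. The exponent two is optimal. Results of this kind were known for two players. For sums over the coordinates in a fixed finite abelian group, under a fixed coordinatewise promise, we prove a dichotomy. Either $O(1)$ classical bits suffice with zero error, or $\Omega(m)$ bits are needed even with entanglement, interaction and bounded error. The proofs rest on a new theorem about nilpotent quotients of free groups. It also implies that every XOR game of commuting-operator value one, with any number of players, has a perfect finite-dimensional strategy.
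\end{abstract}

\section{Introduction}
\label{sec:intro}
Suppose that $n$ players hold the rows of an $n\times m$ matrix and wish to evaluate a function of it with little communication. In the first example where entanglement was found to help, each column satisfies a promise and the function is a sum over the columns. Cleve and Buhrman \cite{CB97} gave such a problem for three players, where entanglement lowers the cost from three bits to two. Meng and Ramamoorthy \cite{MR23} extended it to a prime number $n$ of players, with each column an arithmetic progression over $\mathbb{F}_n$. Their quantum protocol uses $(n-1)\log n$ bits and their classical protocol uses $(n-1)^2\log n^2$ bits.

None of these costs depends on $m$. Could another promise or another function, perhaps with a more elaborate entangled state, give an advantage that grows with $m$? We answer this for every fixed number of players and all fixed alphabets. For sums in a finite abelian group, the advantage is at most a constant factor. For any Boolean problem that ignores the order of the columns, the bounded-error advantage is at most quadratic, up to a factor $\log m$.

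{\bf Background:} We work with free entanglement and classical messages. By teleportation this also covers quantum messages, within a factor of two. Without symmetry, multi-party problems can have an exponential quantum advantage \cite{CBW26,WWY26}. Lower bounds against general multi-party entanglement are delicate, because the Grothendieck inequality that controls two players fails for three \cite{PG08}. The discrepancy bound of Bri\"et, Buhrman, Lee and Vidick \cite{BBLV09}, for instance, assumes a state built from GHZ states and EPR pairs.

{\bf Related Work:} Symmetric two-party problems are well understood. Razborov \cite{R03} treated predicates of the intersection size. Ghazi, Kamath and Sudan \cite{GKS16} studied the classical complexity of general permutation-invariant functions. Guan, Huang, Yao and Ye \cite{GHYY24} showed that for binary inputs the quantum and classical complexities are quadratically related up to logarithmic factors. Huang and Ye \cite{HY26} extended this to every fixed alphabet. For more players, Sherstov \cite{S14} proved a square-root lower bound for number-on-forehead disjointness by bounding the derivatives of protocols. We borrow this idea.

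Sums modulo two are tied to XOR games. Bene Watts, Harrow, Kanwar and Natarajan \cite{WHKN19} showed that such a game has commuting-operator value below one exactly when it has a \emph{refutation}, i.e., a sequence of clauses of odd total parity in which every player's questions cancel. A refutation forces exponential decay of the bias under XOR repetition. This was proved by Braverman and Minzer \cite{BM26} classically and by Zhao, Wang and Huang \cite{ZWH27} with entanglement. The latter result already gives the lower bound in our dichotomy for sums modulo two.

The remaining difficulty is to obtain a \emph{protocol} from the absence of a refutation. For three players, Bene Watts and Helton \cite{WH23} showed that local phase shifts on a GHZ state suffice. This fails for six players \cite{WHKN19}, and already for four, as Tang, Zhu, Bai, Wang and Chen \cite{TZ26} showed using Magnus coefficients of degree two. They left open whether their game has a perfect finite-dimensional strategy.

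{\bf Main Contributions:} In the first two items below, the number of players and the alphabets are fixed.
\begin{itemize}
\item A symmetric Boolean promise problem with a $q$-bit bounded-error entangled protocol has a classical bounded-error protocol with $O(q^2\log m)$ bits (Theorem~\ref{thm:main}). This includes symmetric number-on-forehead problems.
\item A sum over the columns in a fixed finite abelian group, under a fixed promise on each column, costs either $O(1)$ or $\Theta(m)$ bits. Which case holds does not depend on entanglement, interaction or bounded error (Theorem~\ref{thm:sums}).
\item For any number of players, an XOR game of commuting-operator value one has a perfect finite-dimensional strategy, and this property is decidable (Corollary~\ref{cor:xor}).
\end{itemize}
The new ingredient is Theorem~\ref{thm:group}. It turns a word that cancels modulo long commutators into one that cancels exactly. The first kind of cancellation obstructs our classical protocol, while the second obstructs every entangled protocol.

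Section~\ref{sec:form} states the problem and the results. Section~\ref{sec:classical} gives the classical protocol and Section~\ref{sec:lower} the matching quantum lower bound. Section~\ref{sec:sums} treats sums and XOR games. The two longest proofs are in the appendices.

\section{Problem formulation}
\label{sec:form}
\subsection{Classical/Quantum Communication Scenarios}
Fix $n\ge2$ and finite alphabets $\calX_1,\dots,\calX_n$. Elements of $E=\calX_1\times\dots\times\calX_n$ are called \emph{columns}. An input is $x\in E^m$ with $m\ge2$, and player $j$ holds its $j$-th row $x^j\in\calX_j^m$. Implied constants may depend on $n$ and the alphabets, but not on $m$. Logarithms are binary.

The players broadcast one bit at a time, and the transcript determines who speaks next. For a Boolean function the last bit is the output. The cost is the maximum length of a transcript. We write $R(f)$ for the least cost of computing $f$ with error at most $1/3$ on each promised input, using shared randomness. We write $Q(f)$ for the same quantity when the players may share any finite-dimensional state and perform local quantum operations.

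\subsection{Symmetric Functions with a Promise}
The \emph{type} of $x$ is the vector $t\in\bbZ_{\ge0}^E$, where $t_e$ counts the columns of $x$ equal to $e$. A partial function on $E^m$ is \emph{symmetric} if both its promise and its value depend only on the type. Number-on-forehead problems are included: let player $j$'s symbol list the other players' entries, and promise that the lists are consistent.

\begin{theorem}
\label{thm:main}
For fixed $n$ and fixed alphabets, every symmetric partial Boolean function $f$ on $E^m$ satisfies
\[
R(f)=O\big(Q(f)^2\log m\big).
\]
\end{theorem}

\begin{remark}
Two-party disjointness has $Q=O(\sqrt m)$ \cite{AA05} and $R=\Omega(m)$ \cite{KS92}, so the exponent is optimal. The zero-error analogue is false, by the distributed Deutsch--Jozsa problem \cite{BCW98}. Our constants are very large, so we make no claim about advantages that grow with $n$, such as that of \cite{BVHT99}.
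\end{remark}

\subsection{Relations among Columns}
Let $F(S)$ be the free group on a set $S$. For $w\in F(S)$, let $\ab(w)\in\bbZ^S$ be its vector of exponent sums, and let $\delta_s=\ab(s)$. For $S\subseteq E$, let $\pi_j:F(S)\to F(\calX_j)$ be the homomorphism sending a column $s$ to its entry $s_j$.

\begin{definition}
A word $w\in F(S)$ \emph{represents} $e\in E$ if $\pi_j(w)=e_j$ for all $j$. In that case $\delta_e-\ab(w)$ is an \emph{$S$-move} with \emph{target} $e$. The \emph{closure} $\cl(S)$ is the set of columns represented by words in $F(S)$, and $S$ is \emph{closed} if $\cl(S)=S$. The \emph{relation lattice} of $S$ is
\[
L_S=\{\ab(w): w\in F(S),\ \pi_j(w)=1\text{ for all }j\}.
\]
\end{definition}

For example, with two players and binary alphabets, the word $(1,0)(0,0)^{-1}(0,1)$ represents $(1,1)$. This is the move behind the hardness of disjointness.

Substitution of words shows that $\cl(S)$ is closed. An $S$-move with target $e$ lies in $L_{S\cup\{e\}}$. Conversely, if $w$ witnesses $v\in L_S$ and $s\in S$, then $w^{-1}s$ represents $s$. So $v$ is an $S$-move with target in $S$. Every $v\in L_S$ has \emph{zero marginals}, i.e., $\sum_{s:s_j=a}v_s=0$ for all $j$ and $a\in\calX_j$.

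\begin{theorem}
\label{thm:sums}
Fix a nonempty $S\subseteq E$, a finite abelian group $A$ and a map $g:S\to A$, extended linearly to $\bbZ^S$. Consider computing $\sum_{i=1}^m g(x_i)$ for $x\in S^m$.
\begin{enumerate}
\item If $g$ vanishes on $L_S$, there is a deterministic classical protocol in which each player sends one message of $O(1)$ bits to player 1.
\item Otherwise, every entangled protocol with error at most $1/3$ uses $\Omega(m)$ bits.
\end{enumerate}
The constants may depend on $A$ and $g$. It is decidable which case holds.
\end{theorem}

The lower central series of a group $G$ is $\gamma_1G=G$ and $\gamma_{i+1}G=[G,\gamma_iG]$. The following result is proved in Appendix~\ref{app:group}.

\begin{theorem}
\label{thm:group}
There is $c=c(n)\ge2$ with the following property. Let $S\subseteq E$, $w\in F(S)$ and $e\in E$, and suppose that $\pi_j(w)\equiv e_j$ modulo $\gamma_cF(\calX_j)$ for all $j$. Then some $w'\in F(S)$ with $\ab(w')=\ab(w)$ represents $e$.
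\end{theorem}

\section{Proposed Classical Protocol}
\label{sec:classical}
Our protocol does not depend on the function. It learns the type of the input to a precision that, as Section~\ref{sec:lower} shows, an entangled protocol of the corresponding cost cannot exceed.

\subsection{Groups Used}
Let $\Gamma_j=F(\calX_j)/\gamma_cF(\calX_j)$ and $\Gamma=\prod_j\Gamma_j$. Each column is an element of $\Gamma$. We use three standard facts about finitely generated nilpotent groups \cite{Segal,Bourbaki}.
\begin{itemize}
\item They have polynomial growth. So a product of at most $m$ generators of $\Gamma_j$ can be described with $O(\log m)$ bits.
\item An element outside a subgroup stays outside its image in some finite quotient (Mal'cev). Any finite collection of finite quotients of $\Gamma$ factors through $G=\prod_jG_j$, where $G_j$ is the finite group obtained from $\Gamma_j$ by killing all $N$-th powers, for a suitable $N$.
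\item The map $s\mapsto\exp(s)$ embeds $F(S)/\gamma_cF(S)$ in the group of the free nilpotent rational Lie algebra of class $c-1$ on $S$. Every element of that group has a positive power in the image.
\end{itemize}

\begin{lemma}
\label{lem:groups}
Let $S\subseteq E$.
\begin{enumerate}
\item[(a)] The image of $w\in F(S)$ in $\Gamma$ determines $\ab(w)$ modulo $L_S$.
\item[(b)] Every $v\in\bbZ^S$ with zero marginals has a positive multiple in $L_S$.
\item[(c)] If $S$ is closed, there is a finite quotient $G=\prod_jG_j$ of $\Gamma$ in which the image $H$ of $F(S)$ contains no column outside $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a) we may assume that $S$ contains some $s$. If $w$ is trivial in $\Gamma$, apply Theorem~\ref{thm:group} to $ws$ and $e=s$. Then $w's^{-1}$ witnesses $\ab(w)\in L_S$.

For (b), some element $\exp(N\sum_s v_s s)$ with $N\ge1$ is the image of a word $w$, and $\ab(w)=Nv$. Each $\pi_j$ sends this element to $\exp(0)$, so (a) applies.

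For (c), Theorem~\ref{thm:group} shows that a column outside $S$ is outside the image of $F(S)$ in $\Gamma$. Now use the second fact above.
\end{proof}

\subsection{The Classical Protocol}
For a type $t$, write $m_S=\sum_{e\notin S}t_e$.

\begin{definition}
A type $t'$ with the same total as $t$ is \emph{$r$-close to $t$} if, for every closed $S$,
\begin{enumerate}
\item[(i)] $|\sqrt{t'_e}-\sqrt{t_e}|\le\sqrt{m_S/r}$ for all $e\notin S$, and
\item[(ii)] $t'-t\in L_S$ whenever $m_S\le r$.
\end{enumerate}
\end{definition}

\begin{theorem}
\label{thm:learn}
For every $r\ge1$ there is a classical protocol with shared randomness and $O(r\log m)$ bits that, with probability at least $2/3$, produces a type $r$-close to the type of the input.
\end{theorem}

Fix a closed $S$, and take $G$ and $H$ from Lemma~\ref{lem:groups}(c). Call position $i$ \emph{stray} if $x_i\notin S$. To \emph{test} a set $I$ of positions, each player announces the ordered product in $G_j$ of her symbols on $I$. This costs $O(1)$ bits. We call $I$ \emph{flagged} if the resulting element of $G$ is outside $H$.

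\begin{claim}
\label{cl:test}
A stray position can be found in a flagged set with $O(\log m)$ bits. If $I$ contains a stray position, a u.a.r.\ (uniformly random) subset of $I$ is flagged with probability at least $1/2$.
\end{claim}
\begin{proof}
Since $H$ is a subgroup, the first or the second half of a flagged set is flagged. Binary search gives the first statement. For the second, let $i$ be the last stray position in $I$, and fix all other choices. The two possible products are $ah$ and $ax_ih$ with $h\in H$. They cannot both lie in $H$, as $x_i\notin H$.
\end{proof}

The protocol appears in Alg.~\ref{alg:classical}. Its first step is approximate counting in the manner of Flajolet and Martin \cite{FM85}.

\begin{algorithm}[t]
\caption{Proposed classical protocol}
\label{alg:classical}
\For{each closed $S\subseteq E$}{
1. For $\ell=0,\dots,\lceil\log m\rceil$, test a set that contains each position independently with probability $2^{-\ell-1}$. Let $\hat m=2^\ell$ for the largest flagged $\ell$, or $\hat m=1$ if there is none\;
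2. Let $\theta=\min(1,C_1r/\hat m)$. Sample a set $I$ that contains each position independently with probability $\theta$\;
3. Repeat $\lceil C_2r\rceil$ times: test a u.a.r.\ subset of $I$. If it is flagged, find a stray position, announce its column and remove it from $I$. Let $b_e$ count the announced columns equal to $e$\;
4. If $\theta=1$, announce the product in $\Gamma$ of the remaining columns. By Lemma~\ref{lem:groups}(a), this and the $b_e$ specify a coset of $L_S$. Require $t'$ to lie in it\;
5. If $\theta<1$, require $|\sqrt{\theta t'_e}-\sqrt{b_e}|\le C_3$ for all $e\notin S$\;
}
Output any type $t'$ of total $m$ that meets all requirements.
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
The cost is $O(r\log m)$. Fix $S$ and a small constant $\eta>0$.

In Step 1, level $\ell$ is flagged with probability at most $m_S2^{-\ell}$. If $2^\ell\le m_S$, it is flagged with probability at least $1/4$, by Claim~\ref{cl:test}. So for a large constant $C_0$, except with probability $\eta$,
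\[
m_S/C_0\le\hat m\le C_0\max(m_S,1).
\]
Condition on such an $\hat m$. Set $C_3=\sqrt{|E|/\eta}$ and $C_1=4C_3^2C_0$.

The expected number of repetitions needed to find all stray positions of $I$ is at most $2\theta m_S\le2C_0C_1r$. For large $C_2$, Step 3 therefore finds them all, except with probability $\eta$.

The number $B_e$ of positions of $I$ with column $e$ is binomial with mean $\theta t_e$. For $t_e>0$,
\[
\mathbb E\big(\sqrt{B_e}-\sqrt{\theta t_e}\big)^2\le\operatorname{Var}(B_e)/(\theta t_e)\le1 .
\]
So, except with a further probability $\eta$, the true type $t$ meets the requirement for $S$. We choose $\eta$ so that all of these events hold for all $S$ with probability at least $2/3$.

In that case an output $t'$ exists. If $\theta=1$, then $t'-t\in L_S$, which gives (i) and (ii). If $\theta<1$, then $\hat m>C_1r$. Hence $m_S>r$, and (ii) is vacuous. Moreover,
\[
|\sqrt{t'_e}-\sqrt{t_e}|\le\frac{2C_3}{\sqrt\theta}\le2C_3\sqrt{\frac{C_0m_S}{C_1r}}=\sqrt{\frac{m_S}{r}}. \qedhere
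\]
\end{proof}

\section{Quantum communication complexity lower bound}
\label{sec:lower}
Fix an entangled protocol of cost $q\ge1$. Let $p(t)$ be its probability of outputting 1 on a uniformly random input of type $t$. This is defined for every type of total $m$, whether or not it satisfies the promise.

\begin{theorem}
\label{thm:close}
There is a constant $\Lambda$ such that $|p(t)-p(t')|\le1/10$ whenever $t'$ is $\Lambda q^2$-close to $t$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take an optimal entangled protocol for $f$. Run Alg.~\ref{alg:classical} with $r=\Lambda q^2$, and output 1 if and only if $p(t')>1/2$.
\end{proof}

The rest of this section proves Theorem~\ref{thm:close}.

\subsection{The Acceptance Probability along a Move}
For a real signed measure $\nu$ on $E^k$, define
\begin{align*}
\beta(\nu)&=\sup\Big\|\sum_x\nu(x)\bigotimes_jA_j(x^j)\Big\|,\\
\rho(\nu)&=\sup_{d\ge1}\beta(\nu^{\otimes d})^{1/d}.
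\end{align*}
The first supremum is over finite-dimensional contractions $A_j(x^j)$, and the norm is the operator norm. The seminorm $\beta$ is at most the $\ell_1$ norm. It does not increase if we permute the positions, repeat each position $h$ times, or append fixed columns.

We identify a monomial $z^t=\prod_ez_e^{t_e}$ with the uniform distribution on inputs of type $t$. Homogeneous polynomials are then symmetric signed measures. Multiplying them amounts to concatenating inputs and permuting the positions at random. From $\beta(\nu\otimes\nu')\le\beta(\nu)\|\nu'\|_1$ and the binomial expansion we obtain
\begin{equation}
\label{eq:rho}
\rho(\phi\psi)\le\rho(\phi)\|\psi\|_1,\quad \rho(\phi+\psi)\le\rho(\phi)+\|\psi\|_1 .
\end{equation}
The probability of a transcript is the expectation, in the shared state, of a tensor product of local positive contractions. There are at most $2^q$ transcripts. So for $\phi=\sum_t\phi_tz^t$ of degree $m$,
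\begin{equation}
\label{eq:disc}
\Big|\sum_t\phi_t\,p(t)\Big|\le2^q\beta(\phi).
\end{equation}

The next lemma is proved in Appendix~\ref{app:gadget}. It matters that $u$ avoids the target of the move when the target is outside $T$.

\begin{lemma}
\label{lem:gadget}
For every $T$-move $v$ there is a nonzero type $u$ supported on $T$ such that $u+v\ge0$ and $\rho(z^{u+v}-z^u)\le1/64$.
\end{lemma}

Lemma~\ref{lem:gadget} bounds the high-order differences of $p$. The passage from such bounds to polynomial approximation is a univariate version of the method of \cite{S14}.

\begin{lemma}
\label{lem:poly}
Let $v,u$ be as in Lemma~\ref{lem:gadget}. Let $K$ and $d$ be powers of two, and let $t\ge Ku$ have total $m$. Then some real polynomial $I$ of degree at most $d$ satisfies
\[
|I(j)-p(t+jv)|\le2^{q+2}4^{-d},\qquad j=0,\dots,K.
\]
\end{lemma}
\begin{proof}
Put $P(j)=p(t+jv)$ and $\Delta_hP(j)=P(j+h)-P(j)$. Suppose that $ih\le K$. The measure
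\[
z^{t-ihu}\big(z^{h(u+v)}-z^{hu}\big)^i
\]
arises from $(z^{u+v}-z^u)^{\otimes i}$ by repeating, appending and randomly permuting. Hence \eqref{eq:disc} gives $|\Delta_h^iP(0)|\le2^q64^{-i}$.

For a power of two $D\le K$, let $h=K/D$. The polynomial
\[
I_D(y)=\sum_{i=0}^D\Delta_h^iP(0)\binom{y/h}{i}
\]
interpolates $P$ at the multiples of $h$. For real $a\in[0,D]$ we have $\sum_{i\le D}|\binom ai|\le2^D$, since the $i$-th term is at most $\binom{\lceil a\rceil}i$ for $i\le\lceil a\rceil$ and at most one afterwards.

For $D\ge2$, let $J$ consist of the terms of $I_D$ with $i\le D/2$. Then $|I_D-J|\le2^q4^{-D}$ on $[0,K]$. So $J-I_{D/2}$, which has degree at most $D/2$, obeys the same bound at the multiples of $2h$. By Newton's formula again, it is at most $4^{D/2}2^q4^{-D}$ in absolute value on $[0,K]$. Thus $|I_D-I_{D/2}|\le2^{q+1}2^{-D}$.

If $d\ge K$, take $I=I_K$. Otherwise take $I=I_d$ and sum over $D=2d,4d,\dots,K$.
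\end{proof}

\begin{lemma}
\label{lem:step}
For every $T$-move $v$ with target $e$ and every $\eta\in(0,1)$, there is $\kappa>0$ with the following property. Suppose that $\lambda\in\bbZ$, that $t$ and $t+\lambda v$ are types of total $m$, and that
\[
\min_{s\in T}t_s\ge M\ge q^2/\kappa,\qquad|\lambda|\le\kappa M/q .
\]
If $e\notin T$, suppose also that $|\sqrt{t_e+\lambda}-\sqrt{t_e}|\le\kappa\sqrt M/q$. Then $|p(t+\lambda v)-p(t)|\le\eta$.
\end{lemma}
\begin{proof}
Let $K$ be the largest power of two not exceeding $M/(\|u\|_\infty+\|v\|_\infty)$. Put $\ell=K/4$ if $e\in T$, and $\ell=\min(t_e,K/4)$ otherwise. Then $t-\ell v\ge Ku$. Lemma~\ref{lem:poly}, applied to $t-\ell v$, gives a polynomial $I$ of degree at most $d=O(q)$ with error at most $\eta/3$.

For small $\kappa$ we have $K\ge4d^2$. Let $\|I\|$ be the maximum of $|I|$ on $[0,K]$. Markov's inequality for polynomials gives $\|I\|\le2+d^2\|I\|/K$, so $\|I\|\le4$. By Bernstein's inequality, the trigonometric polynomial $I(K\sin^2\vartheta)$ is $8d$-Lipschitz. Hence, for $a,b\in[0,K/2]$,
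\[
|I(a)-I(b)|\le12d\,|\sqrt a-\sqrt b|/\sqrt K .
\]
For small $\kappa$, both $\ell$ and $\ell+\lambda$ lie in $[0,K/2]$. Also $|\sqrt{\ell+\lambda}-\sqrt\ell|=O(\kappa\sqrt K/q)$. This follows from the bound on $\lambda$ if $\ell=K/4$, and from the last hypothesis otherwise. So $|I(\ell+\lambda)-I(\ell)|=O(\kappa)$, which we can make at most $\eta/3$.
\end{proof}

\subsection{Joining Close Types by Moves}
\begin{proof}[Proof of Theorem~\ref{thm:close}]
Let $r=\Lambda q^2$ and $\epsilon=\sqrt{|E|/r}$. List $E$ in order of non-increasing $t_e$, and let $T_i$ consist of the first $i$ columns. Let $T=\{e:t_e\ge r/|E|\}$ and $S=\cl(T)$. Then $m_S\le r$, so $t'-t\in L_S$. If $T$ is empty, then $t'=t$ and we are done.

For $e\in S$, let $i(e)$ be least with $e\in\cl(T_{i(e)})$. Let $M_e\ge r/|E|$ be the count in $t$ of the $i(e)$-th column. The closed set $\cl(T_{i(e)-1})$ omits $e$, and every column it omits has count at most $M_e$. So $t_e\le M_e$, and closeness gives
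\begin{equation}
\label{eq:close}
|\sqrt{t'_e}-\sqrt{t_e}|\le\epsilon\sqrt{M_e},\qquad|t'_e-t_e|\le3\epsilon M_e .
\end{equation}
Let $B$ be the set of columns in $T$ that are not in the closure of their predecessors. Put $B_e=B\cap T_{i(e)}$. Then $e\in\cl(B_e)$, and $t_s\ge M_e$ for $s\in B_e$. For $e\in B$ we have $M_e=t_e$, and $e$ is the last element of $B_e$. We go from $t$ to $t'$ in two stages.

\emph{Stage 1.} For each $e\in S\setminus B$, choose $w_e\in F(B_e)$ representing $e$. Add $t'_e-t_e$ times the $B_e$-move $\delta_e-\ab(w_e)$. By \eqref{eq:close}, this changes the count of each $s\in B$ by $O(\epsilon t_s)$. Let $t''$ be the vector reached at the end. Then $t'-t''$ lies in $L_S$, is supported on $B$, and has $s$-coordinate $O(\epsilon t_s)$.

In fact $t'-t''\in L_B$. To see this, take a witnessing word in $F(S)$ and replace each letter $e\notin B$ by $w_e$. The exponent sum of each such letter is zero, so $\ab$ is unchanged.

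\emph{Stage 2.} Choose an echelon basis $(v^s)$ of $L_B$, indexed by some of the $s\in B$, in which the last nonzero coordinate of $v^s$ is $s$. Write $t'-t''=\sum_s\lambda_sv^s$. Back-substitution from the last coordinate gives $\lambda_s=O(\epsilon t_s)$.

The vector $v^s$ is supported on $B_s$ and has zero marginals. By Lemma~\ref{lem:groups}(b), there is a constant $N$ with $Nv^s\in L_{B_s}$ for all $s$. Write $\lambda_s=Na_s+b_s$ with $|b_s|<N$, rounding towards zero. Add $a_s$ times the $B_s$-move $Nv^s$, and then $b_s$ times the $B$-move $v^s$.

There are at most $2|E|$ steps in all. The moves can be drawn from a finite list that depends only on $E$. For large $\Lambda$, the count of each $s\in B$ stays above $t_s/2$ throughout. We apply Lemma~\ref{lem:step} with $\eta=1/(20|E|)$. In Stage 1 we take $M=M_e/2$. In Stage 2 we take $M=t_s/2$ for the first kind of step and $M=r/(2|E|)$ for the second. Since $\epsilon q=\sqrt{|E|/\Lambda}$, all of its hypotheses hold when $\Lambda$ is large. Summing over the steps proves the theorem.
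\end{proof}

\section{Sums and XOR games}
\label{sec:sums}
\begin{proof}[Proof of Theorem~\ref{thm:sums}]
Suppose that $g$ vanishes on $L_S$. By Lemma~\ref{lem:groups}(a), $g$ defines a homomorphism on the subgroup of $\Gamma$ generated by $S$. Its kernel has finite index in that subgroup. Choose a finite quotient $G=\prod_jG_j$ that separates the kernel from a representative of each of its other cosets. Then $g$ descends to a homomorphism
\begin{equation}
\label{eq:hom}
\bar g:H\to A,
\end{equation}
where $H$ is the image of $F(S)$ in $G$. Each player sends the ordered product of her symbols in $G_j$, and player 1 applies $\bar g$.

Now suppose that $g(v)\ne0$ for some $v\in L_S$. Take $t$ supported on $S$ with $t_s\ge\lfloor m/|S|\rfloor$ for all $s\in S$. With one extra bit, a protocol for the sum decides whether it equals $g(t)$. Then $p(t+jv)\ge2/3$ if the order of $g(v)$ divides $j$, and $p(t+jv)\le1/3$ otherwise. Apply Lemma~\ref{lem:poly} with $K=\Omega(m)$, and with $d=O(q)$ large enough to make the error at most $1/12$. The polynomial $I-1/2$ changes sign at least $\lfloor K/|A|\rfloor$ times, so $q=\Omega(m)$.

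To decide between the cases, search in parallel for a word witnessing such a $v$ and for finite groups admitting \eqref{eq:hom}. Exactly one search succeeds.
\end{proof}

An XOR game is given by a distribution with support $S\subseteq E$ and a map $g:S\to\bbZ_2$. On question $s$, player $j$ receives $s_j$ and outputs a bit. The players win if their bits sum to $g(s)$.

\begin{corollary}
\label{cor:xor}
A finite XOR game with any number of players has commuting-operator value one if and only if it has a perfect finite-dimensional strategy. This property is decidable.
\end{corollary}
\begin{proof}
Suppose that $w$ witnesses $v\in L_S$ with $g(v)=1$. For any commuting strategy with $\pm1$-valued observables $O_j(a)$, substitute $U_s=(-1)^{g(s)}\prod_jO_j(s_j)$ into $w$. The result is minus the identity. So every unit vector is moved by at least $2/|w|$ by some $U_s$, and the value is below one. This is the refutation argument of \cite{WHKN19}.

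Otherwise we have \eqref{eq:hom}. Let $\ket\psi$ be proportional to
\[
\sum_{h\in H}(-1)^{\bar g(h)}\ket{h_1}\cdots\ket{h_n},
\]
and let $V_j(a)$ be left multiplication by $a$ on $\mathbb C^{G_j}$. Then $\bigotimes_jV_j(s_j)\ket\psi=(-1)^{g(s)}\ket\psi$ for $s\in S$. The players share a qubit GHZ state and $\ket\psi$. On question $a$, player $j$ measures
\[
\ket1\!\bra0\otimes V_j(a)+\ket0\!\bra1\otimes V_j(a)^\dagger .
\]
The product of the outcomes is $(-1)^{g(s)}$ with certainty. Decidability follows from Theorem~\ref{thm:sums}.
\end{proof}

In particular, the four-player game of \cite{TZ26} has a perfect finite-dimensional strategy.

\appendices

\section{Proof of Theorem~\ref{thm:group}}
\label{app:group}
Fix a total order on $S$ and put $F=F(S)$. For a partition $D$ of $S$, let $N_D$ be the kernel of $F\to F(S/D)$. Write $D\le C$ if $C$ is coarser than $D$, and $C\vee D$ for the finest common coarsening. Then $N_{C\vee D}=N_CN_D$. The least element $s^D$ of the $D$-class of $s$ is its \emph{$D$-leader}. If $D\le C$, every $C$-leader is a $D$-leader.

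It is easy to correct $w$ for one partition at a time. We first show that corrections which agree to high order can be patched together. We then construct corrections that agree in this way.

\subsection{Patching}
The first lemma uses a link between intersections of normal subgroups and homotopy groups, in the spirit of Wu \cite{Wu01} and Ellis and Mikhailov \cite{EM10}. A simplicial group is \emph{free} if it is free in each degree, with bases stable under degeneracies. We need Curtis's connectivity theorem \cite{Curtis}: \emph{for every $k$ there is $c$ such that $\gamma_cG$ is $k$-connected for every connected free simplicial group $G$.}

\begin{lemma}
\label{lem:mixed}
For every $k$ there is $c$ such that, for any partitions $D_1,\dots,D_k$, each $u\in\bigcap_i\gamma_cN_{D_i}$ lies in the subgroup generated by the iterated commutators that have, for each $i$, a separate entry in $N_{D_i}$.
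\end{lemma}
\begin{proof}
Let $Y$ be the graph with vertex set $S\times\{0,\dots,k\}$ and an edge from $(s,0)$ to $(s,i)$ for each $s$ and each $i\ge1$. For $J\subseteq\{1,\dots,k\}$, form $Y_J$ by identifying $(s,i)$ with $(s^{D_i},i)$ for all $i\in J$. Regard $Y_J$ as a simplicial set, and let $G_J$ be the simplicial group freely generated by its simplices. These groups form a $k$-dimensional cubical diagram, with $\pi_0G_J=F(\pi_0Y_J)$. In particular $\pi_0G_\emptyset=F$.

The \emph{total homotopy fiber} of such a cube is obtained by taking homotopy fibers in the $k$ directions successively \cite{MV15}. Recall that the homotopy fiber of a surjection of simplicial groups is weakly equivalent to its kernel.

In each degree, $G_\emptyset$ has a basis containing the disjoint blocks
\[
B_i=\{(s,i)(s^{D_i},i)^{-1}:s\ne s^{D_i}\},
\]
where vertices stand for their degenerate copies. Let $\varepsilon_i$ kill $B_i$ and fix the other basis elements. In each degree, the maps of the cube are given by these commuting retractions. So they remain surjective after taking kernels in other directions. Hence the total homotopy fiber is weakly equivalent to $Z=\bigcap_i\ker(G_\emptyset\to G_{\{i\}})$.

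Let $G_J^0$ be the identity component of $G_J$. Choose a base vertex in each component of $Y_J$, and write $\bar y$ for the base vertex of the component of a simplex $y$. Then $G_J^0$ is free on the elements $a\,y\bar y^{-1}a^{-1}$, where $y\ne\bar y$ and $a$ lies in the free group on the base vertices. This basis is stable under degeneracies. Take $c$ from Curtis's theorem, and put $\bar G_J=G_J/\gamma_cG_J^0$.

Each map $G_J\to\bar G_J$ is bijective on homotopy groups up to degree $k$ and surjective in degree $k+1$. By the five lemma, each passage to homotopy fibers lowers this range by at most one. So the two cubes have total homotopy fibers with the same $\pi_0$.

Regard $u$ as a vertex of $G_\emptyset$ through $s\mapsto(s,0)$. For $i\in J$, the group $N_{D_i}$ maps into $G_J^0$. Thus $u$ is trivial in $\bar G_J$ for all $J\ne\emptyset$, and it defines a point of the total homotopy fiber of $\bar G$. It follows that some vertex $z\in Z$ has image $u$ in $\pi_0\bar G_\emptyset=F$.

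Finally, work in degree zero. Let $W_J$ be generated by the iterated commutators of basis elements and their inverses that involve every block $B_i$ with $i\in J$. This subgroup is normal, because $aha^{-1}=[a,h]h$. The map $\varepsilon_i$ kills such a commutator if it involves $B_i$, and fixes it otherwise. Therefore $W_J\cap\ker\varepsilon_i\subseteq W_{J\cup\{i\}}$, and so $z\in W_{\{1,\dots,k\}}$. The map to $F$ sends $B_i$ into $N_{D_i}$, which proves the lemma.
\end{proof}

\begin{lemma}
\label{lem:patch}
For all $\ell,r\ge1$ there is $c(\ell,r)\ge r$ with the following property. Let $\calU$ be a family of at most $\ell$ partitions that is closed under $\vee$. Let $x_D\in F$, for $D\in\calU$, satisfy $x_D\equiv x_C$ modulo $\gamma_{c(\ell,r)}N_C$ whenever $D\le C$. Then some $x\in F$ satisfies $x\equiv x_D$ modulo $\gamma_rN_D$ for all $D\in\calU$.
\end{lemma}
\begin{proof}
We use induction on $\ell$. Families with at most one member are trivial. Otherwise let $D$ be minimal in $\calU$, so that $\calU'=\calU\setminus\{D\}$ is closed under $\vee$. We claim that for some $c'\ge r$, depending only on $\ell$ and $r$,
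\begin{equation}
\label{eq:dist}
\bigcap_{U\in\calU'}\gamma_{c'}N_{D\vee U}\ \subseteq\ \gamma_rN_D\cdot\bigcap_{U\in\calU'}\gamma_rN_U .
\end{equation}

Apply Lemma~\ref{lem:mixed} to a list that contains $D\vee U$ exactly $2r$ times for each $U\in\calU'$. Each resulting commutator lies in an iterated commutator of normal subgroups, with $2r$ entries $N_DN_U$ for each $U$. Expand it using the identity $[AB,H]=[A,H][B,H]$ for normal subgroups. A term with at least $r$ entries $N_D$ lies in $\gamma_rN_D$. Any other term has at least $r$ entries $N_U$ for every $U$, so it lies in every $\gamma_rN_U$. This proves \eqref{eq:dist}.

Set $c(\ell,r)=c(\ell-1,c')$. By induction there is $x'$ with $x'\equiv x_U$ modulo $\gamma_{c'}N_U$ for all $U\in\calU'$. Each $D\vee U$ belongs to $\calU'$, so $x_Dx'^{-1}$ lies in the left side of \eqref{eq:dist}. Write it accordingly as a product $a\cdot b$, and take $x=bx'$.
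\end{proof}

\subsection{Compatible Corrections}
Fix a partition $D$, and put $y_s=s(s^D)^{-1}$. For a sequence $u=(u_1,\dots,u_k)$ of $D$-leaders, possibly empty, put
\[
y_{s,u}=[u_1,[u_2,\dots,[u_k,y_s]\cdots]]\in N_D\cap\gamma_{k+1}F .
\]
Its \emph{weight} is $k+1$. It is trivial when $s$ is a leader. We call the others the \emph{generators} for $D$. A homomorphism on $N_D$ has \emph{depth $d$} if it kills $N_D\cap\gamma_dF$.

\begin{lemma}
\label{lem:lazard}
A homomorphism of finite depth on $N_D$ is determined by its values on the generators. Conversely, let $Z$ be a group with $\gamma_rZ=1$. Any assignment of elements of $Z$ to the generators that is trivial in weights at least $d$ extends to a homomorphism $N_D\to Z$ of depth $rd$.
\end{lemma}
\begin{proof}
The leaders and the nontrivial $y_s$ form a basis of $F$. By the Magnus--Witt theorem, $\bigoplus_i\gamma_iF/\gamma_{i+1}F$ is the free Lie ring on this basis. Since $N_D$ is the kernel of the retraction onto the leaders, the filtration $N_D\cap\gamma_iF$ has as its graded Lie ring the ideal generated by the $y_s$. By Lazard's elimination theorem, this ideal is the free Lie ring on the classes of the generators. Both theorems are in \cite[Ch.~II]{Bourbaki}.

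Let $\Phi$ be the free group on symbols for the generators. Let $\Phi_i$ be generated by the iterated commutators of total weight at least $i$ in these symbols and their inverses. The graded Lie ring of this filtration is generated by the symbols. So it maps isomorphically onto the free Lie ring just described. By induction on $i$,
\[
\Phi/\Phi_i\cong N_D/(N_D\cap\gamma_iF).
\]
This gives the first statement. For the second, a commutator of total weight at least $rd$ has either $r$ or more entries, or an entry of weight at least $d$. So the induced map $\Phi\to Z$ kills $\Phi_{rd}$.
\end{proof}

Let $P_j$ be the partition of $S$ by the $j$-th entry. List the distinct joins of nonempty subfamilies of $P_1,\dots,P_n$ as $D_1,\dots,D_\ell$, with coarser partitions first. Then $\ell\le2^n$, and $D_1$ is the coarsest. Define
\[
r_{\ell+1}=2,\quad r_i=c(\ell,r_{i+1}),\quad d_0=2,\quad d_i=r_id_{i-1}.
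\]

A \emph{$D$-substitution} is an endomorphism $\varphi$ of $F$ that fixes the $D$-leaders and sends each letter to a letter in the same $D$-class. It preserves $N_D$ and sends $y_{s,u}$ to $y_{\varphi(s),u}$. It is also a $C$-substitution for every $C\ge D$.

\begin{lemma}
\label{lem:theta}
For each $D=D_i$ there is a homomorphism $\Theta_D:N_D\to N_D/\gamma_{r_i}N_D$ of depth $d_i$ such that:
\begin{enumerate}
\item[(a)] $\Theta_D$ sends each $y_s$ to its own class;
\item[(b)] $\Theta_D$ commutes with all $D$-substitutions;
\item[(c)] $\Theta_D(x)\equiv\Theta_C(x)$ modulo $\gamma_{r_i}N_C$, for all $x\in N_D$ and all $C>D$ in the list.
\end{enumerate}
Moreover, $\Theta_{D_1}(x)\equiv x$ modulo $\gamma_2F$.
\end{lemma}
\begin{proof}
We use induction on $i$, and choose a value $z_{s,u}\in N_D$ for each $y_{s,u}$. If $u$ is empty, take $z_{s,u}=y_s$. If $s$ is a leader or the weight is at least $d_{i-1}$, take $z_{s,u}=1$. For $i=1$ this covers every case.

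Otherwise fix $u$ and a $D$-class with at least two elements. Pick a non-leader $s_*$ in this class. The partitions $C>D$ in the list form a family closed under $\vee$. By (c) for these partitions, representatives of the classes $\Theta_C(y_{s_*,u})$ satisfy the hypothesis of Lemma~\ref{lem:patch}, with $c(\ell,r_i)=r_{i-1}$. So there is $x\in F$ with
\[
x\equiv\Theta_C(y_{s_*,u})\pmod{\gamma_{r_i}N_C}\quad\text{for all }C>D .
\]
For $s$ in the class, let $\varphi_s$ be the $D$-substitution that sends $s_*$ to $s$ and every other letter to its leader. Set
\[
z_{s,u}=\varphi_s(x)\,\varphi_{s^D}(x)^{-1}\in N_D .
\]
This equals $1$ for $s=s^D$, as required. Lemma~\ref{lem:lazard} now gives $\Theta_D$ of depth $d_i$, and (a) holds. By the same lemma, it suffices to check the other properties on the generators.

For a $D$-substitution $\varphi$ we have $\varphi\varphi_s=\varphi_{\varphi(s)}$. Hence $\varphi(z_{s,u})=z_{\varphi(s),u}$, and this is also clear for the values chosen at the start. This gives (b).

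For (c), first let $u$ be empty. Then $y_s$ is the quotient of $s(s^C)^{-1}$ and $s^D(s^C)^{-1}$, so $\Theta_C$ fixes its class. If the weight is at least $d_{i-1}$, both sides are trivial. In the remaining case, (b) for $C$ gives
\[
\varphi_s(x)\equiv\Theta_C(y_{s,u}),\quad\varphi_{s^D}(x)\equiv1\pmod{\gamma_{r_i}N_C}.
\]

Finally, $\Theta_{D_1}$ fixes the classes of the generators of weight one. It kills the other generators, which lie in $\gamma_2F$.
\end{proof}

\subsection{Completing the Proof}
Let $c(n)$ be the largest value of $d_\ell$ over $\ell\le2^n$, and let $w$ and $e$ be as in Theorem~\ref{thm:group}. Abelianizing the hypothesis shows that each $e_j$ is the $j$-th entry of some $s^{(j)}\in S$. Since $F(S/P_j)$ is a retract of $F(\calX_j)$, we have $w\in N_{P_j}s^{(j)}\gamma_cF$.

For each $D$ in the list, pick $j$ with $P_j\le D$, and let $s_D$ be the $D$-leader of $s^{(j)}$. Then
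\[
w\equiv w_Ds_D\pmod{\gamma_cF}\quad\text{for some }w_D\in N_D .
\]
The class of $s_D$ is determined by the image of $w$ in $\bbZ^{S/D}$. So $s_D$ does not depend on $j$, and $s_C$ is the $C$-leader of $s_D$ whenever $D\le C$.

Let $x_D\in F$ represent $\Theta_D(w_D)s_D$. Suppose that $D\le C$. The elements $w_C$ and $w_Ds_Ds_C^{-1}$ of $N_C$ agree modulo $\gamma_cF$. By the depth bound and Lemma~\ref{lem:theta}(a) and (c),
\[
x_C\equiv\Theta_C(w_D)s_D\equiv x_D\pmod{\gamma_{r_\ell}N_C}.
\]
As $r_\ell=c(\ell,2)$, Lemma~\ref{lem:patch} gives $w'$ with $w'\equiv x_D$ modulo $\gamma_2N_D$ for every $D$.

Taking $D=P_j$ gives $w'\in N_{P_j}s_{P_j}$, so $\pi_j(w')=e_j$. Taking $D=D_1$ gives $w'\equiv w_{D_1}s_{D_1}\equiv w$ modulo $\gamma_2F$, so $\ab(w')=\ab(w)$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:gadget}}
\label{app:gadget}
We adapt the gluing argument of \cite{BM26,ZWH27}. That argument concerns independent columns. Here we need exact types, one of which avoids the target column altogether.

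Let $v=\delta_e-\ab(w)$, where $w\in F(T)$ represents $e$. The total exponent sum of $w$ is one. Fix $s_0\in T$, replace each letter $s$ of $w$ by $ss_0^{-1}$, and append $s_0e^{-1}$. Without performing any cancellation, this gives an alternating word $c_0c_1^{-1}c_2\cdots c_{N-1}^{-1}$. Here $c_{N-1}=e$, and the other letters lie in $T$. The word is trivial under every $\pi_j$, and
\[
v=\sum_{i\text{ odd}}\delta_{c_i}-\sum_{i\text{ even}}\delta_{c_i}.
\]

Let $\Sigma=\{0,\dots,N-1\}$. A \emph{view} is a function $\omega$ on $\Sigma$ that is constant on the pairs of some noncrossing perfect matching. Equivalently, its list of values can be emptied by deleting adjacent equal letters. Each map $i\mapsto(c_i)_j$ is a view.

A finite family $\calW$ of views, with repetitions allowed, defines $\beta_\calW$ and $\rho_\calW$ for measures on powers of $\Sigma$. There is one player for each view, who sees that view in every position. With no players, $\beta_\calW$ is the absolute value of the total mass. Put
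\[
\phi_b=\Big(\prod_{i<N-1}z_i^b\Big)\Big(\prod_{i\text{ even}}z_i-\prod_{i\text{ odd}}z_i\Big).
\]
We show that, for every $\calW$,
\begin{equation}
\label{eq:goal}
\rho_\calW(\phi_b)\to0\quad\text{as }b\to\infty .
\end{equation}
Applying $i\mapsto c_i$ then proves the lemma, with $u=b\sum_{i<N-1}\delta_{c_i}+\sum_{i\text{ even}}\delta_{c_i}$ for large $b$.

A \emph{fold} is the map $a$ that sends each element of $\Sigma$ to the left end of its pair in some noncrossing perfect matching. Folding $\calW$ by $a$ deletes each view with $\omega=\omega\circ a$, and replaces each other view by the two views $\omega$ and $\omega\circ a$. The following claim and its proof are taken from \cite[proof of Lemma~3.1]{ZWH27}, which builds on \cite{BM26}.

\begin{claim}
\label{cl:fold}
Every finite family of views can be emptied by finitely many folds. If no view has equal adjacent values among its first $d$ values, the folds can be chosen to fix $0,\dots,d-1$.
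\end{claim}
\begin{proof}
We use induction on $N$. The case $N=2$ is immediate. For $N>2$, let $i(\omega)$ be the least $i$ with $\omega(i-1)=\omega(i)$, and let $i\ge d$ be its maximum over the family.

Delete $i-1$ and $i$ from the views that attain this maximum. The results are views of length $N-2$. By induction they can be removed by folds fixing the first $i-1$ elements. Reinsert the pair $\{i-1,i\}$ into each matching. The extended folds remove the chosen views and all their copies, and they fix $0,\dots,i-1$. So every surviving copy of another view $\omega$ keeps its value $i(\omega)<i$. The maximum has decreased, and we repeat.
\end{proof}

The empty family satisfies \eqref{eq:goal}, since $\phi_b$ has total mass zero. By Claim~\ref{cl:fold}, it remains to deduce \eqref{eq:goal} for $\calW$ from \eqref{eq:goal} for the family $\calW'$ obtained by one fold $a$.

\emph{Gluing.} Write $\phi_b=\mu^+-\mu^-$ as the difference of its two monomials. Every matched pair has one even and one odd element. So the string $y$ obtained by applying $a$ in each position has the same law $\lambda$ under $\mu^+$ and $\mu^-$. Let $\mu^\pm_y$ be the conditional laws given $y$. For signs $\sigma,\tau$, define symmetric measures on strings over $\Sigma\times\Sigma$ by
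\[
\mu^{\sigma\tau}=\sum_y\lambda(y)\,\mu_y^\sigma\otimes\mu_y^\tau,\qquad\tilde\phi_b=\sum_{\sigma,\tau}\sigma\tau\,\mu^{\sigma\tau}.
\]
Define $\tilde\beta$ and $\tilde\rho$ using two players for each surviving view, one for each factor of $\Sigma\times\Sigma$.

An operator in the definition of $\beta_\calW(\phi_b^{\otimes d})$ has the form $\mathbb E_yA_y\otimes B_y$, where $y\sim\lambda^{\otimes d}$. The contraction $A_y$ belongs to the deleted views, which are functions of $y$. The operator $B_y$ is the signed conditional average of the remaining tensor factors. Haagerup's inequality \cite[Lemma~2.4]{H85} states that
\[
\|\mathbb EA_y\otimes B_y\|^2\le\|\mathbb EA_y\otimes\bar A_y\|\,\|\mathbb EB_y\otimes\bar B_y\|,
\]
where the bar denotes entrywise conjugation. The first factor on the right is at most one. The second is at most $\tilde\beta(\tilde\phi_b^{\otimes d})$. Hence
\begin{equation}
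\label{eq:glue}
\rho_\calW(\phi_b)^2\le\tilde\rho(\tilde\phi_b).
\end{equation}

\emph{Factoring the glued measure.} Let $\iota(i)=(i,a(i))$. Let $\alpha^+$ and $\alpha^-$ be the sums of $\delta_{\iota(i)}$ over the even and the odd $i$, respectively. Let $X^{\sigma\tau}$ be the type of a sample from $\mu^{\sigma\tau}$, minus $\alpha^\sigma$.

\begin{claim}
\label{cl:tv}
Fix $b'$ and let $b\to\infty$. For each $\tau$, the laws of $X^{+\tau}$ and $X^{-\tau}$ are at total variation distance $o(1)$. With probability $1-o(1)$, each is at least $b'\sum_{i<N-1}\delta_{\iota(i)}$.
\end{claim}
\begin{proof}
The contributions of different matched pairs are independent, so we treat one pair at a time.

The pair $\{i,N-1\}$ occupies $b+1$ positions. A copy with sign $+$ has $i$ in all of them. A copy with sign $-$ has $N-1$ in one uniformly random position. When both signs are $-$, these two positions differ with probability $b/(b+1)$. Apart from their coincidence, the contribution to $X^{\sigma\tau}$ is $b\delta_{(i,i)}$ for $\tau=+$, and $(b-1)\delta_{(i,i)}+\delta_{(i,N-1)}$ for $\tau=-$. Neither depends on $\sigma$.

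Any other pair occupies $2b+1$ positions. In the second copy, the left element occurs $k\in\{b,b+1\}$ times, where $k$ does not depend on $\sigma$. In the first copy, the even element occupies a uniformly random set of $b+1$ positions if $\sigma=+$, and of $b$ positions if $\sigma=-$. Let $V$ count the positions with the even element in the first copy and the right element in the second. For both values of $\sigma$, the contribution to $X^{\sigma\tau}$ is
\[
\begin{array}{c|cc}
&\text{left}&\text{right}\\\hline
\text{even}&b-V&V\\
\text{odd}&k-b-1+V&2b+1-k-V .
\end{array}
\]
The variable $V$ is hypergeometric. By Chebyshev's inequality, $|V-b/2|\le b^{2/3}$ with probability $1-o(1)$. In this range all four entries tend to infinity. The ratio of the probabilities of $V=j$ under $\sigma=+$ and $\sigma=-$ is
\[
\binom k{b+1-j}\Big/\binom k{b-j}=\frac{k-b+j}{b+1-j}=1+o(1). \qedhere
\]
\end{proof}

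Let $\iota\phi_{b'}$ be the image of $\phi_{b'}$ under $\iota$. A symmetric measure is determined by the law of its type. So Claim~\ref{cl:tv} gives symmetric probability measures $\psi^+$ and $\psi^-$, depending on $b$, with
\[
\big\|\tilde\phi_b-\iota\phi_{b'}\cdot(\psi^+-\psi^-)\big\|_1=o(1).
\]
Along $\iota$, the players of $\tilde\rho$ see exactly the views in $\calW'$. Thus $\tilde\rho(\iota\phi_{b'})\le\rho_{\calW'}(\phi_{b'})$. By \eqref{eq:rho} and \eqref{eq:glue},
\[
\limsup_{b\to\infty}\rho_\calW(\phi_b)^2\le2\rho_{\calW'}(\phi_{b'}).
\]
Letting $b'\to\infty$ proves \eqref{eq:goal}. \hfill$\square$

\end{document}
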